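\documentclass[runningheads,a4paper]{llncs}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algcompatible}

\newcommand{\bac}{\setminus}
\newcommand{\seb}{\subseteq}
\newcommand{\sh}{\sqsubseteq}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}

\begin{document}
\mainmatter

\title{On the Complexity of the Decisive Problem\\in Games with Partially Ordered Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A simple game that respects a partial order of power among its players can be specified by that order and its shift-minimal winning coalitions. We ask how the order affects the complexity of recognizing decisiveness from this specification. The problem is known to be quasi-polynomial when no two players are comparable, and also when all of them are. We prove that in between it is {\em coNP}-complete, already for orders of height two and also for orders of width three. On the other hand, it is quasi-polynomial whenever every connected component of the order has width at most two. So both thresholds are exact, unless all of {\em NP} can be solved in quasi-polynomial time.
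\end{abstract}

%----------------------------------
\section{Introduction}

A {\em simple game} describes a voting body by telling which coalitions of its players win. It is {\em decisive} if, however the body splits in two, exactly one side wins. One rarely lists all the winning coalitions. If nothing is known about the players, one lists the minimal ones. If the players are linearly ordered by power, so that the game is {\em regular}, the shift-minimal ones suffice. Often, however, our knowledge lies between these extremes: a chair may replace any member of her committee, while members of different committees cannot be compared. Indeed, the desirability relation of a simple game is in general only partial \cite{TZ99}. Every partial order that a game respects yields its own economic specification. We will ask for which orders decisiveness can be recognized from it.

In \cite{FMOS11} it was conjectured that this {\em decisive problem} is {\em coNP}-complete for games given by their minimal winning coalitions. In \cite{PR13} Polym\'eris and Riquelme pointed out that it is quasi-polynomial, by the algorithm of \cite{FK96}. They also reduced it to the problem for regular games given by their shift-minimal winning coalitions, and left open whether the latter is quasi-polynomial. A positive answer follows from Elbassioni's algorithm for dualization over distributive lattices \cite{Elb20}, which more generally covers disjoint unions of chains of players. A polynomial algorithm is not to be expected at either extreme, since hypergraph duality has none under the Exponential Time Hypothesis \cite{KKW26}.

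As far as we know, the problem has not been posed for other orders, although the analogous interpolation for monomial ideals appears in \cite{FMS13}. The known results on generalized dualization concern other structures. The algorithms of \cite{Elb09} treat products of certain explicitly given posets, and the hardness results of \cite{BK17,DN20} treat lattices given by their irreducibles or by implications. In our setting every subset of players is a coalition, and the coalitions need not form a lattice.

Recall that the {\em width} of an order is the size of a largest antichain, and its {\em height} is the size of a largest chain. We will prove that the decisive problem is quasi-polynomial if every connected component of the order has width at most two, a class that contains all the orders mentioned above. We will also prove that it is {\em coNP}-complete for height two, and for width three. So the hardness conjectured in \cite{FMOS11}, though implausible at both extremes, does occur between them.

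In Section 2, we define the shift order and the problem. In Section 3, we give the algorithm. In Sections 4 and 5, we prove hardness for height two and for width three, respectively. In Section 6, we summarize and state some open questions.

%----------------------------------
\section{Shift orders and simple games}

Let $A$ be a set of $n$ players, partially ordered by $\geq$. An {\em upset} is a set $U\seb A$ that contains every player above one of its members. A {\em component} is a connected component of the comparability graph. We write $X(U):=|X\cap U|$, and $Z-a+b$ for $(Z\bac\{a\})\cup\{b\}$.

\begin{definition}
The {\em shift order} on the coalitions $X,Z\seb A$ is defined by $X\sh Z$ iff there is an injection $f:X\to Z$ with $f(a)\geq a$ for all $a\in X$.
\end{definition}

\begin{lemma}\label{hall}
$X\sh Z$ iff $X(U)\leq Z(U)$ for every upset $U$. Consequently, $X\sh Z$ is equivalent to $X\bac Z\sh Z\bac X$, and also to $A\bac Z\sh A\bac X$.
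\end{lemma}

\begin{proof}
The injection maps $X\cap U$ into $Z\cap U$. Conversely, the inequality for the upset generated by a subset of $X$ implies Hall's condition for that subset. The other two relations amount to the same inequalities. \qed
\end{proof}

\begin{definition}
Given a family $\cH$ of coalitions, let $\nu(\cH):=\{Z\seb A;\ \exists X\in\cH,\ X\sh Z\}$. The pair $(A,\cW)$ with $\cW:=\nu(\cH)$ is the {\em game specified by} $(A,\geq,\cH)$. The members of $\cW$ {\em win}, and the other coalitions {\em lose}. We say that:
\begin{itemize}
\item the game is {\em proper}, if no coalition wins together with its complement;
\item a coalition is {\em undecided}, if it loses together with its complement;
\item the game is {\em decisive}, if it is proper and has no undecided coalition.
\end{itemize}
The {\em decisive problem} asks, given $(A,\geq,\cH)$, whether this game is decisive.
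\end{definition}

The relation $\sh$ can be tested by bipartite matching. So in polynomial time we can reduce $\cH$ to its $\sh$-minimal members, the {\em shift-minimal winning coalitions}. If $A$ is an antichain or a chain, we obtain the two specifications studied in \cite{PR13}. We measure time in terms of $N:=n+|\cH|$.

The game is proper iff $X\not\sh A\bac Y$ for all $X,Y\in\cH$, which can be checked in polynomial time. So can the claim that a given coalition is undecided. Hence the decisive problem is in {\em coNP}.

\begin{example}
Let $A:=\{4,3,2,1\}$, where $4$ and $3$ are both above $2$ and $1$, with no other relations. Let $\cH:=\{\{4,1\},\{3,2,1\}\}$. The minimal winning coalition $\{4,3\}$ need not be listed, because $\{4,1\}\sh\{4,3\}$. The game is proper, but $\{4,2\}$ and $\{3,1\}$ are undecided. Note that $\{2\}$ and $\{1\}$ have three minimal upper bounds, namely $\{4\}$, $\{3\}$ and $\{2,1\}$. So already for width two the shift order need not be a lattice.
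\end{example}

%----------------------------------
\section{Decisiveness for orders of width two}

In this section the game is proper and every component has width at most two. By Dilworth's theorem we can, in polynomial time, partition each component into two chains, one of which may be empty. So each component has at most $(n+1)^2$ upsets, and in Lemma \ref{hall} it suffices to consider these.

We will construct quasi-polynomially many easy systems of inequalities. If undecided coalitions exist, one of these systems will be solvable and will have only undecided solutions.

\begin{definition}
A {\em system} is a set of conditions on an unknown coalition $Z$, of the forms $a\in Z$, $a\notin Z$, $Z(U)\leq c$ and $Z(U)\geq c$, where $c$ is an integer and $U$ is an upset contained in one component. It is {\em safe} if all its solutions lose.
\end{definition}

\begin{lemma}\label{solve}
In polynomial time one can solve a system or find that it has no solution.
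\end{lemma}

\begin{proof}
Treat each component separately. Let $h(i)$ be the number of members of $Z$ among the top $i$ players of the first chain, and let $-g(j)$ be the corresponding number for the second chain. Coalitions correspond to the integer solutions of $h(0)=g(0)=0$, $0\leq h(i)-h(i-1)\leq1$ and $0\leq g(j-1)-g(j)\leq1$. Every $Z(U)$ has the form $h(i)-g(j)$. So all conditions are integer bounds on differences of two unknowns, and such systems are solved by a shortest path computation. \qed
\end{proof}

Number the players $a_1,\ldots,a_n$, component by component, so that $a_i>a_j$ implies $i<j$. Then $F_t:=\{a_1,\ldots,a_t\}$ is an upset. A {\em prefix} is a pair $(t,S)$ with $S\seb F_t$, and $Z$ {\em extends} it if $Z\cap F_t=S$.

\begin{lemma}\label{restrict}
Given a prefix, one can compute in polynomial time a family $\cL$ of at most $(n+1)^2|\cH|$ winning coalitions that extend it, such that every winning coalition that extends it belongs to $\nu(\cL)$.
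\end{lemma}

\begin{proof}
Let the prefix be $(t,S)$, put $F:=F_t$ and $G:=A\bac F$, and fix $X\in\cH$. Call $E\seb X\cap G$ {\em dispensable} if $(X\cap F)\cup E\sh S$. In that case $X\sh X_E:=S\cup((X\cap G)\bac E)$. Conversely, let $Z$ extend the prefix and let $f$ witness $X\sh Z$. Since $F$ is an upset, $E:=\{a\in X\cap G;\ f(a)\in F\}$ is dispensable, and $X_E\sh Z$. Moreover, $E\sh E'$ implies $X_{E'}\sh X_E$. So it suffices to find at most $(n+1)^2$ dispensable sets such that every dispensable set is $\sh$ one of them.

Subsets of dispensable sets are dispensable. Hence we may assume that $\emptyset$ is dispensable. Every element of a dispensable set lies in a component $K$ that meets both $F$ and $G$. There is at most one such $K$, and if there is none we are done. Let $K_1,K_2$ be its chains. An upset that meets both $K_1\cap G$ and $K_2\cap G$ contains $K\cap F$. So by Lemma \ref{hall}, a set $E\seb X\cap G\cap K$ is dispensable iff both $E\cap K_1$ and $E\cap K_2$ are, and $|E|\leq S(K)-(X\cap F)(K)$.

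On a single chain, dispensability amounts to upper bounds on the number of players taken from each top segment. Such nested bounds define a matroid. Scan $X\cap G\cap K_i$ from the top, keeping each player that preserves dispensability. The resulting set $E_i$ has, in every top segment, at least as many players as any dispensable subset of $K_i$. Therefore, if a dispensable $E$ has $k$ players in $K_1$ and $l$ in $K_2$, then the top $k$ players of $E_1$ and the top $l$ of $E_2$ form a dispensable $E'$ with $E\sh E'$. There are at most $(n+1)^2$ pairs $(k,l)$. \qed
\end{proof}

\begin{definition}
Let $G:=A\bac F_{t_0}$ for some $t_0$, and let $a\in G$ and $Z\seb A$. The {\em descents} of $Z$ at $a$, relative to $G$, are the following coalitions:
\begin{itemize}
\item if $a\in Z$, they are $Z-a$ and all $Z-a+b$, where $b$ is maximal among the players of $A\bac Z$ below $a$;
\item if $a\notin Z$, they are all $Z-b+a$, where $b$ is minimal among the players of $Z\cap G$ above $a$.
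\end{itemize}
We call these players $b$ the {\em partners} of $a$.
\end{definition}

The partners form an antichain in one component, so there are at most two of them, and at most three descents. Every descent $D$ satisfies $D\sh Z$.

\begin{lemma}\label{descent}
If $X\sh Z$, and the two coalitions agree outside $G$ but differ at $a$, then $X\sh D$ for some descent $D$ of $Z$ at $a$.
\end{lemma}

\begin{proof}
Let $f$ witness $X\bac Z\sh Z\bac X$, and extend it by the identity on $X\cap Z$. Suppose that $a\in Z\bac X$. If $a$ is not a value of $f$, then $X\sh Z-a$. If $a=f(c)$, choose a partner $b\geq c$ and send $c$ to $b$ instead; this gives $X\sh Z-a+b$. Now suppose that $a\in X\bac Z$. Then $f(a)\in Z\cap G$, so there is a partner $b\leq f(a)$, and $X\sh Z-f(a)+a\sh Z-b+a$. \qed
\end{proof}

The next proof uses majority prediction, as in the halving algorithm of \cite{Lit88}. For hypergraphs, frequent elements are exploited in \cite{FK96}, and short guesses in \cite{EGM03}.

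\begin{lemma}\label{halving}
Given a prefix $(t_0,S_0)$, one can compute in time $N^{O(\log N)}$ a list $\cQ$ of prefixes that continue it, and a list $\cS$ of systems, with the following property. If an undecided coalition extends $(t_0,S_0)$, then there is $(t,S)\in\cQ$ such that
\begin{enumerate}
\item some undecided coalition extends $(t,S)$, and
\item every undecided coalition that extends $(t,S)$ solves a safe system of $\cS$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cL$ be given by Lemma \ref{restrict}, and let $G:=A\bac F_{t_0}$. For every $M\seb G$ with $|M|\leq\lceil\log_2(|\cL|+1)\rceil$ perform the following scan. Start with $(t,S):=(t_0,S_0)$ and $\cL':=\cL$. While $t<n$ and $\cL'\neq\emptyset$, increase $t$, and predict that $a_t$ is present iff at least half of the members of $\cL'$ contain it. If $a_t\notin M$, continue $S$ as predicted. If $a_t\in M$, do the opposite, and delete from $\cL'$ the members that agree with the prediction. Let $\cQ$ consist of the final prefixes.

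Let $Z^*$ be the lexicographically first undecided coalition extending $(t_0,S_0)$, where absence precedes presence. Run the scan, putting $a_t$ into $M$ whenever the prediction is wrong about $Z^*$. Each such step removes at least half of $\cL'$, so $M$ obeys the size bound. The final prefix $(t,S)$ is extended by $Z^*$, which proves (1). If $t=n$, the system $Z=S$ is safe. Otherwise $\cL'$ is empty, so every member of $\cL$ differs from $S$ at some player of $M$.

In this second case let $Z$ be any undecided coalition extending $(t,S)$, and let $D$ be a descent of $Z$ at some $a\in M$. It arises by removing a player of $F_t\bac F_{t_0}$, and possibly adding a later one. So $D$ extends $(t_0,S_0)$ and precedes $Z^*$, and hence it is not undecided. But $D$ loses, because $D\sh Z$. Therefore $Y_D\sh A\bac D$ for some $Y_D\in\cH$. Impose on an unknown $Z'$ that
\begin{itemize}
\item $Z'$ extends $(t,S)$;
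\item each $a\in M$ has the same partners for $Z'$ as for $Z$;
\item $Y_D\sh A\bac D'$ for each $D$ as above, where $D'$ is the corresponding descent of $Z'$.
\end{itemize}
This is a system. Indeed, for $a\notin S$ the second condition follows from the first. For $a\in S$ it says that $Z'$ omits the partners, and contains every player below $a$ that is not $\leq$ a partner. The third condition consists of bounds on the numbers $Z'(U)$, by Lemma \ref{hall}.

Clearly $Z$ is a solution. If a solution $Z'$ won, then $X\sh Z'$ for some $X\in\cL$, and $X$ would differ from $Z'$ at some $a\in M$. By Lemma \ref{descent}, some descent $D'$ at $a$ would win. Since $A\bac D'$ wins too, this contradicts properness. So the system is safe.

Such a system is determined by $M$ and, for each $a\in M$, by at most two partners and three members of $\cH$. Let $\cS$ contain the systems given by all these $N^{O(\log N)}$ choices, and the systems $Z=S$ for $(n,S)\in\cQ$. Then (2) holds. \qed
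\end{proof}

\begin{theorem}\label{two}
If every component of the order has width at most two, then the decisive problem can be solved in time $N^{O(\log N)}$.
\end{theorem}

\begin{proof}
Consider Algorithm \ref{alg}. A system for $A\bac Z$ can be rewritten as a system for $Z$, so Lemmas \ref{solve} and \ref{halving} give the time bound. The answer ``No'' is always correct.

Suppose that the game is proper and has an undecided coalition. Let $(t,S)\in\cQ$ satisfy (1) and (2). Complements of undecided coalitions are undecided, so one of them extends $(t,F_t\bac S)$. By the second application of Lemma \ref{halving}, some undecided $Y$ extending this prefix solves a safe $\Sigma'\in\cS'$. Then $A\bac Y$ is undecided and extends $(t,S)$, so it solves a safe $\Sigma\in\cS$. For this pair the algorithm finds some $Z$. Both $Z$ and $A\bac Z$ lose, so it answers ``No''. \qed
\end{proof}

\begin{algorithm}
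\caption{IsDecisive}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $(A,\geq,\cH)$, where every component has width at most two.
\ENSURE ``Yes'' if the game is decisive, and ``No'' otherwise.
\STATE \textbf{If} the game is not proper, \textbf{then} return ``No'';
\STATE Compute the lists $\cQ,\cS$ of Lemma \ref{halving} for $(0,\emptyset)$;
\FORALL{$(t,S)\in\cQ$}
\STATE Compute the lists $\cQ',\cS'$ for $(t,F_t\bac S)$;
\FORALL{$(\Sigma,\Sigma')\in\cS\times\cS'$}
\STATE Look for one $Z$ such that $Z$ solves $\Sigma$ and $A\bac Z$ solves $\Sigma'$;
\STATE \textbf{If} one is found and it is undecided, \textbf{then} return ``No'';
\ENDFOR
\ENDFOR
\STATE \textbf{Return} ``Yes''.
\end{algorithmic}
\end{algorithm}

%----------------------------------
\section{Decisiveness for orders of height two}

Both hardness proofs are easier to state for pairs of families.

\begin{definition}
A pair $(\cX,\cY)$ of families of coalitions is {\em separated} if $X\not\sh Y$ for all $X\in\cX$ and $Y\in\cY$. A {\em gap} of the pair is a coalition $Z$ such that $X\not\sh Z$ for all $X\in\cX$, and $Z\not\sh Y$ for all $Y\in\cY$.
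\end{definition}

We return to games by the classical reduction of duality to self-duality; see \cite{BI95,FK96}.

\begin{lemma}\label{selfdual}
Let $(\cX,\cY)$ be separated. Extend the order by two new players $p,q$, both maximal. Then the game specified by
\[ \{\{p,q\}\}\cup\{X+p;\ X\in\cX\}\cup\{(A\bac Y)+q;\ Y\in\cY\} \]
is proper, and it is decisive iff the pair has no gap.
\end{lemma}

\begin{proof}
A maximal player can only be mapped to itself. So for $Z\seb A$, the coalition $Z+p+q$ wins and $Z$ loses. Further, $Z+p$ wins iff $X\sh Z$ for some $X\in\cX$, and its complement $(A\bac Z)+q$ wins iff $Z\sh Y$ for some $Y\in\cY$. \qed
\end{proof}

\begin{theorem}\label{height}
The decisive problem is coNP-complete for orders of height two.
\end{theorem}

\begin{proof}
Take an instance of 3-SAT with clauses $C_1,\ldots,C_k$, each on three distinct variables. By taking four disjoint copies, we may assume that any three variables are avoided by some clause. For each variable $j$ create a component $B_j$ with players $t_j,f_j$, which stand for its truth values and are both above further players $s_{j,1},\ldots,s_{j,k}$.

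Let $X_i$ contain one player of each $B_j$: the value that falsifies the literal of $j$ in $C_i$ if there is such a literal, and $s_{j,i}$ otherwise. Let $\cX$ consist of the $X_i$ and of all three-element subsets of components. Let $\cY$ consist of the coalitions outside $\nu(\cX)$ that meet all but at most three of the $B_j$ in exactly $\{t_j,f_j\}$. The pair is separated. It can be computed in polynomial time, since a coalition outside $\nu(\cX)$ has at most two players in each component.

Identify an assignment with the coalition $Z$ of its values. Then $X_i\sh Z$ iff it falsifies $C_i$. So a satisfying assignment $Z$ is not in $\nu(\cX)$. If $Z\sh Y\in\cY$, then $Y$ contains $t_j$ or $f_j$ for every $j$, and it contains both for all variables of some clause $C_i$. This gives $X_i\sh Y$, which is impossible. Hence $Z$ is a gap.

Conversely, let $Z$ be a gap, and suppose that it contains neither $t_j$ nor $f_j$. Then $Z\cap B_j\seb\{s_{j,i},s_{j,i'}\}$ for some $i,i'$. So $X_l\sh Z$ fails on $B_j$ for all $l\neq i,i'$. For each of $l=i$ and $l=i'$ it also fails on some component. Keep $Z$ on these at most three components, and replace it by the two top players on every other one. The result is a member $Y$ of $\cY$ with $Z\sh Y$, a contradiction. So $Z$ contains an assignment, and this assignment falsifies no clause.

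Finally apply Lemma \ref{selfdual}, with $p$ and $q$ incomparable to all other players. \qed
\end{proof}

%----------------------------------
\section{Decisiveness for orders of width three}

The last proof needs large antichains. For bounded width we proceed differently. We first show that the coalitions lying between four suitable bounds are the gaps of a small pair. Then we encode satisfiability in four such bounds.

\begin{definition}
Two coalitions $X,Y$ are {\em aligned} if there are upsets $\emptyset=T_0\seb T_1\seb\cdots\seb T_m=A$ such that $X(T_i)=Y(T_i)$ for all $i$, and $Y(U)-X(U)\leq11$ for every upset $U$ with $T_{i-1}\seb U\seb T_i$ for some $i$.
\end{definition}

Any constant would serve here; $11$ is the one that our construction yields.

\begin{lemma}\label{four}
Let $A$ be partitioned into three chains, and let $X_1,X_3,Y_0,Y_2$ be coalitions such that all four pairs $X_k,Y_l$ are aligned. Then one can compute in polynomial time a separated pair whose gaps are exactly the coalitions $Z$ with
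\begin{equation}\label{between}
X_1\sh Z,\qquad X_3\sh Z,\qquad Z\sh Y_0,\qquad Z\sh Y_2.
\end{equation}
\end{lemma}

\begin{proof}
Let $P_k$ be the condition of (\ref{between}) that has index $k$. Call $Z$
\begin{align*}
&\text{{\em high} if }\ (\neg P_0\wedge P_1)\vee(\neg P_2\wedge P_3)\vee(\neg P_0\wedge\neg P_2),\\
&\text{{\em low} if }\ (\neg P_1\wedge P_2)\vee(\neg P_3\wedge P_0).
\end{align*}
The high coalitions are closed upwards under $\sh$, and the low ones downwards. Each term of the first line contradicts each term of the second. If all $P_k$ fail, then $Z$ is high. If some fail and some hold, then $\neg P_k\wedge P_{k+1}$ for some $k$ modulo $4$. So $Z$ is neither high nor low iff (\ref{between}) holds. It remains to list the minimal high and the maximal low coalitions.

Let $X,Y$ be aligned, with $X\sh Z$ and $Z\not\sh Y$. We claim that some upset $U$ satisfies $Z(U)>Y(U)$ and $Y(U)-X(U)\leq11$. We have $Z(T_i)\geq X(T_i)=Y(T_i)$, and if one of these inequalities is strict we take $U:=T_i$. Otherwise choose an upset $V$ with $Z(V)>Y(V)$, and put $U_i:=T_{i-1}\cup(V\cap T_i)$. Then $Z(V)-Y(V)=\sum_i(Z(U_i)-Y(U_i))$, so some $U_i$ proves the claim.

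Let $f$ witness $X\bac Z\sh Z\bac X$. Then $Z$ arises from $X$ by disjoint steps, each of which replaces some $a$ by $f(a)$ or adds a player. Each step raises the count on any upset by $0$ or $1$. Performing at most $12$ steps that raise the count on $U$, we get $Z_0$ with $X\sh Z_0\sh Z$ and $Z_0(U)>Y(U)$. So every minimal $Z$ with $X\sh Z\not\sh Y$ differs from $X$ in at most $24$ players. In the same way, descending from $Y$, every maximal $Z$ with $X\not\sh Z\sh Y$ differs from $Y$ in at most $24$ players.

Finally let $Z(U)>Y_0(U)$ and $Z(U')>Y_2(U')$. The two upsets cut each chain into at most three intervals. Moving the members of $Z$ to the bottom of these intervals preserves both inequalities. So a minimal $Z$ with $\neg P_0\wedge\neg P_2$ meets each chain in at most three intervals.

Only polynomially many coalitions have one of these shapes. Let $\cX$ consist of the high ones among them, and $\cY$ of the low ones. \qed
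\end{proof}

\begin{definition}
A {\em queue formula} is a conjunction of clauses of two kinds, on variables $z_1,z_2,\ldots$
\begin{itemize}
\item For each $t$ there is at most one {\em head clause} $C_t$, which is $(z_t)$, or $(z_t\vee z_{t+2})$, or $(z_t\vee\neg z_{t+1}\vee z_{t+2})$.
\item There are {\em wires} $(\neg z_{s_j}\vee\neg z_{e_j})$, with {\em starts} $s_1<s_2<\cdots$ and {\em ends} $e_1<e_2<\cdots$. No start is an end, and $e_j\geq s_j+12$.
\end{itemize}
Moreover, if $C_t$ has three literals, then $t$ is an end, $t+2$ is a start, $t+1$ is neither, and $C_{t-1}$ is absent.
\end{definition}

\begin{lemma}\label{queue}
Satisfiability of queue formulas is NP-hard.
\end{lemma}

\begin{proof}
We build a formula from a sequence of instructions that act on a queue of unfinished wires. Each instruction uses five fresh consecutive variables, numbered $1,\ldots,5$ in the table, which are followed by twelve unused ones. An end finishes the oldest unfinished wire, and a start appends a new one.

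\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
instruction & ends & starts & head clauses\\ \hline
guess  &        & $1,3$ & $z_1\vee z_3$\\
rotate & $1$    & $3$   & $z_1\vee z_3$\\
copy   & $3$    & $1,5$ & $z_1\vee z_3$,\quad $z_3\vee z_5$\\
swap   & $1,4$  & $2,3$ & $z_1\vee z_3$,\quad $z_2\vee z_4$\\
and    & $1,4$  & $3$   & $z_1\vee\neg z_2\vee z_3$,\quad $z_2\vee z_4$\\
forbid & $1$    &       & $z_1$\\
drop   & $1$    &       & \\ \hline
\end{tabular}
\end{center}

In a satisfying assignment, call a wire {\em active} if its start variable is true; its end variable is then false. So {\em guess} produces at least one active wire. The instructions {\em rotate}, {\em copy} and {\em swap} pass activity on, the last one in reversed order. The output of {\em and} is active if both inputs are, and the input of {\em forbid} is not active. A full round of rotations with one swap transposes two neighbours, so the queue can be permuted at will with polynomially many instructions.

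Given an instance of 3-SAT, guess two wires for each variable, to carry its two literals. For each clause, copy the wires that carry the negations of its literals, combine the three copies by two {\em and} instructions, and forbid the result, permuting the queue as needed. At the end drop all remaining wires.

If the queue formula is satisfied, choose for each variable a literal whose guessed wire is active. No clause is falsified, since otherwise a forbidden wire would be active. Conversely, take an assignment that satisfies the instance. Give each start variable the value of the literal or conjunction that its wire carries, and give the end variable the opposite value. In each {\em and} put $z_2:=\neg z_4$. Then all clauses hold. \qed
\end{proof}

Fix a queue formula. We rewrite it so that every clause has a {\em time} $t$, and consists of positive literals if $t$ is odd and of negative literals if $t$ is even. Put $y_t:=z_t$ for odd $t$, and $y_t:=\neg z_t$ for even $t$. Then $C_t$ has the required form, with time $t$. For wire $j$ introduce {\em inner variables} $w_{j,t}$, for $s_j+4\leq t\leq e_j-1$; there are at least eight of them. Write also
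\[ w_{j,s_j+3}:=y_{s_j},\qquad w_{j,e_j}:=y_{e_j}. \]
Replace the wire by the clauses of time $t$ on $\{w_{j,t},w_{j,t+1}\}$, for $s_j+3\leq t\leq e_j-1$. Their signs alternate, and eliminating the inner variables gives back $\neg z_{s_j}\vee\neg z_{e_j}$. So the new formula $\Phi$ is satisfiable iff the queue formula is.

The {\em colour} of a clause is its time modulo $4$. Clauses of the same colour have no common variable. For inner variables this is clear. The variable $y_t$ can occur in $C_{t-2}$, in $C_t$, and in at most one further clause, whose time is $t-1$ or $t+3$.

Let {\em layer} $t$ be the list of the inner variables $w_{j,t}$, by decreasing $j$. List all variables as
\[ \text{layer }1,\ y_1,\ \text{layer }2,\ y_2,\ \text{layer }3,\ y_3,\ \ldots \]
and distribute them into three {\em rows} according to $t$ modulo $3$. The variables of a clause lie in different rows. Write $c\to d$ if $c$ precedes $d$ in the list and they share a row or a clause. A set $I$ of variables is {\em closed} if $d\in I$ and $c\to d$ imply $c\in I$. It {\em cuts} a clause if it contains some but not all of its variables. Since $y_t\to y_{t+1}$ only occurs inside a clause with three literals, we have:
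\begin{equation}\label{adjacent}
\text{if } y_t\to y_{t+1}, \text{ then $t$ is not a start and $t+1$ is not an end.}
\end{equation}

As in the embedding of simple games into regular ones in \cite{PR13}, each variable will be represented by two consecutive players.

\begin{definition}
Let $A$ contain two players $c^+>c^-$ for each variable $c$ of $\Phi$. The order is generated by these relations and the following ones, for all $c\to d$:
\[ c^->d^+ \text{ if $c,d$ share a row;}\qquad c^+>d^+ \text{ and } c^->d^- \text{ if they share a clause.} \]
Let $A^+$ and $A^-$ be the sets of all players $c^+$ and $c^-$, respectively. For $k=1,3$, obtain $X_k$ from $A^-$ by replacing $c^-$ with $d^+$, for every clause of colour $k$ with first variable $c$ and last variable $d$. For $k=0,2$, obtain $Y_k$ from $A^+$ by replacing $d^+$ with $c^-$, for every such clause of colour $k$.
\end{definition}

All these relations follow the list, so they do generate a partial order. Each row yields a chain, so the width is at most three. If $I$ is closed, then $I^\pm:=\{c^+,c^-;\ c\in I\}$ is an upset.

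An upset $U$ {\em splits} $c$ if it contains $c^+$ but not $c^-$. The number $\sigma(U)$ of split variables is at most three. For a clause $\gamma$ with first variable $c$ and last variable $d$, put $\delta_\gamma(U):=|U\cap\{d^+\}|-|U\cap\{c^-\}|$. Then $\delta_\gamma(U)=1$ iff $U$ splits all variables of $\gamma$. Summing over the clauses of colour $k$, we get
\begin{equation}\label{counts}
X_k(U)=A^-(U)+\sum_\gamma\delta_\gamma(U),\qquad Y_k(U)=A^-(U)+\sigma(U)-\sum_\gamma\delta_\gamma(U).
\end{equation}
In particular, if a closed $I$ cuts no clause of colour $k$, then $X_k$ (or $Y_k$) has exactly $|I|$ players in $I^\pm$.

\begin{lemma}\label{aligned}
All four pairs $X_k,Y_l$ are aligned.
\end{lemma}

\begin{proof}
The two colours are consecutive modulo $4$. Let $\tau$ range over all integers congruent to the first of them, so that the relevant clauses have the times $\tau$ and $\tau+1$. We partition the variables into {\em blocks} of two kinds, ignoring indices that are out of range.
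\begin{itemize}
\item The {\em rung} $R(j,\tau):=\{w_{j,\tau},w_{j,\tau+1},w_{j,\tau+2}\}$ is defined whenever all three are inner variables.
\item The {\em joint} $J(\tau)$ consists of $y_\tau,\ldots,y_{\tau+3}$, of layer $\tau+3$, of the variables in layers $\tau,\tau+1$ of the wires that end at $\tau+1$ or $\tau+2$, and of the variables in layers $\tau+5,\tau+6$ of the wires that start at $\tau+1$ or $\tau+2$.
\end{itemize}
Order the blocks by increasing $\tau$, taking for each $\tau$ first the rungs, by decreasing $j$, and then the joint.

Each wire visits the blocks in this order, and so does the sequence $y_1,y_2,\ldots$ So does each row: since starts and ends increase with $j$, in each of the layers $\tau,\tau+1,\tau+2$ the variables of $J(\tau-4)$ come first and those of $J(\tau)$ come last. Hence every initial union $I$ of blocks is closed.

Each relevant clause lies inside one block. The head clauses $C_\tau,C_{\tau+1}$ lie in $J(\tau)$. The clauses of wire $j$ with time $\tau$ or $\tau+1$ lie in $J(\tau)$ if $e_j\in\{\tau+1,\tau+2\}$, in $J(\tau-4)$ if $s_j\in\{\tau-3,\tau-2\}$, and in $R(j,\tau)$ otherwise. So both coalitions have $|I|$ players in $I^\pm$, and we take these upsets as the $T_i$.

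A rung contains two relevant clauses. A joint contains at most eight: two head clauses, three of ending wires and three of starting wires. If $T_{i-1}\seb U\seb T_i$, then $\delta_\gamma(U)=0$ for the relevant clauses outside the $i$-th block. So (\ref{counts}) gives $Y_l(U)-X_k(U)\leq3+8=11$. \qed
\end{proof}

\begin{lemma}\label{encode}
Some coalition satisfies (\ref{between}) iff $\Phi$ is satisfiable.
\end{lemma}

\begin{proof}
Encode an assignment by the coalition $Z$ that contains $c^+$ for true $c$, and $c^-$ for false $c$. Then $Z(U)-A^-(U)$ is the number of true variables split by $U$. Suppose that the assignment satisfies $\Phi$. Each positive clause with $\delta_\gamma(U)=1$ has a true split variable, and each negative one has a false split variable. Since clauses of one colour are disjoint, (\ref{counts}) yields (\ref{between}).

Conversely, let $Z$ satisfy (\ref{between}). We first show that it encodes an assignment. Put $\varepsilon(c):=|Z\cap\{c^+,c^-\}|-1$. In each of the four partitions of Lemma \ref{aligned}, $Z(I^\pm)=|I|$ for all initial unions $I$. So $\varepsilon$ sums to zero on every rung and on every joint, for every integer $\tau$. In particular, $\varepsilon$ has period three along the inner variables of a wire.

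The union of the blocks before $R(j,\tau)$, together with $w_{j,\tau}$, is closed and cuts no clause of colour $\tau+1$. Hence $\varepsilon(w_{j,\tau})\geq0$ if $\tau$ is even, and $\varepsilon(w_{j,\tau})\leq0$ if $\tau$ is odd. This applies to the first six inner variables of each wire. As $\tau$ and $\tau+3$ have different parities, $\varepsilon$ vanishes on all inner variables. The joints now give $\varepsilon(y_\tau)+\cdots+\varepsilon(y_{\tau+3})=0$ for all $\tau$, where missing variables count as zero. By induction from $\tau=-2$, all $\varepsilon(y_t)$ vanish too.

So $Z$ encodes an assignment. Let $\gamma$ be a clause of time $\tau$, regarded as a set of variables. It suffices to find a set $I$ disjoint from $\gamma$, such that $I$ and $I\cup\gamma$ are closed and $I$ cuts no clause of the colour of $\gamma$. Indeed, $U:=I^\pm\cup\{c^+;\ c\in\gamma\}$ is then an upset, because the variables of $\gamma$ lie in different rows. It splits exactly these variables, and the sum in (\ref{counts}) equals $1$. So by (\ref{between}), $\gamma$ has a true variable if $\tau$ is odd and a false one if $\tau$ is even, as required.

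{\em Case 1: $\gamma=C_\tau$.} Let $I$ consist of the layers up to $\tau+2$, of the $y_t$ with $t<\tau$, and of $y_{\tau+1}$ if $\tau+1$ is an end. It is disjoint from $\gamma$, and it is closed by (\ref{adjacent}). The set $I\cup\gamma$ could only fail to be closed through $y_{\tau+1}\to y_{\tau+2}$ with $y_{\tau+1}\notin\gamma$. But then $C_{\tau+1}$ would have three literals, and $C_\tau$ would be absent. The other clauses of this colour lie inside $I$ if their time is at most $\tau$, and are disjoint from $I$ otherwise.

{\em Case 2: $\gamma=\{w_{j,\tau},w_{j,\tau+1}\}$.} Let $I$ consist of the layers before $\tau$, of the inner variables $w_{i,\tau},w_{i,\tau+1}$ with $i>j$, and of the $y_t$ with $t<\tau$. If $s_j=\tau-3$, omit $y_{\tau-3}$ and $y_{\tau-1}$. In that case there are no such inner variables with $i>j$, and $y_{\tau-3}\not\to y_{\tau-2}$ by (\ref{adjacent}). So $I$ is closed and disjoint from $\gamma$. If $w_{j,\tau+1}$ is an inner variable, then $I\cup\gamma$ is clearly closed. Otherwise $e_j=\tau+1$. Then $I$ contains all of layer $\tau+1$ and all $y_t$ with $t<\tau$, while $y_\tau\not\to y_{\tau+1}$ by (\ref{adjacent}). So $I\cup\gamma$ is again closed. The clauses of this colour with an earlier time lie inside $I$, and so do those of time $\tau$ on the wires $i>j$. All others are disjoint from $I$. \qed
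\end{proof}

\begin{theorem}\label{three}
The decisive problem is coNP-complete for orders of width at most three.
\end{theorem}

\begin{proof}
By Lemmas \ref{four} to \ref{encode}, an instance of 3-SAT can be transformed in polynomial time into a separated pair, over an order of width at most three, that has a gap iff the instance is satisfiable. Apply Lemma \ref{selfdual}, with $p$ and $q$ above all the old players. The width remains at most three. \qed
\end{proof}

%----------------------------------
\section{Conclusions}

Theorems \ref{two}, \ref{height} and \ref{three} classify the decisive problem under any bound on the width of the order, and under any bound on its height:

\begin{center}
\begin{tabular}{|l|l|l|}\hline
 & quasi-polynomial & {\em coNP}-complete\\ \hline
width at most $w$ & $w\leq2$ & $w\geq3$\\
height at most $h$ & $h=1$ & $h\geq2$\\ \hline
\end{tabular}
\end{center}

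The cases in the first column are not {\em coNP}-hard, unless all of {\em NP} can be solved in quasi-polynomial time. The games in both reductions are proper, so the hardness lies entirely in detecting an undecided coalition. For the width, both sides of the threshold come down to finding a coalition between a few given bounds. With two chains this is a system of difference constraints, while with three chains four bounds already express satisfiability.

Some questions remain. On disjoint unions of chains the exponent is known to be $o(\log N)$ \cite{FK96,Elb20}, and we do not know whether this extends to width two. We have not determined the complexity for orders whose Hasse diagram is a forest. Finally, our order is part of the input, and a game may respect more comparisons than the order states. It would be interesting to know whether the thresholds stay the same when the order is required to be the full desirability relation of the game.

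%----------------------------------
\end{document}
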